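# How Much Data Does Constraint-Aware Training Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

A program analysis that filters tokens during decoding can also be built into the training loss. We determine how much data this saves, for every class of analyses. The answer is a combinatorial parameter that we call the *overlap dimension*. Suppose the preferences among allowed tokens take $d$ bits to describe and the overlap dimension is $k\ge d$. In the worst case, constraint-aware training reaches excess loss $\epsilon$ from $\Theta(d/\epsilon)$ examples. Optimal cross-entropy training followed by constrained decoding needs $\widetilde\Theta(k/\epsilon)$, even with unlimited capacity and computation. Changing the objective cannot close the gap: every learner trained without the analysis needs $\Omega(\sqrt{dk}/\epsilon)$ examples. An analysis can therefore be deferred to decoding exactly when its overlap dimension is finite. We give three natural classes on which the best such learner pays $k^{1/2}$, $k^{2/3}$ and $k$, with matching bounds. For polynomial-time learners the gap becomes superpolynomial, assuming one-way functions exist.

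## 1 Introduction

Language models that write programs are often deployed with *constrained decoding*, in which a parser, scope checker or type checker removes invalid next tokens. Kim [13] proposes *externalizing* this analysis during training as well. The resulting *constraint-aware* (CA) loss is cross-entropy (CE) computed after masking and renormalization. In Kim's scope experiment, CA training on 2.4 million examples beats CE training on 36 million, with both models decoded under the analysis.

The theory behind this advantage is incomplete. The width and depth theorems of [13] concern CE models whose outputs are not masked. The data theorem does compare masked predictions, but it assumes a linearized fit and a conditional-centering property, and it gives no rate. If the analysis will be applied at inference in any case, how much data is saved by also applying it during training?

For example, consider completing `obj.` with `toString` or `size`, where every class has a `toString` method. In one library, every class also has `size`, and programmers choose it a quarter of the time. In a second library, a random half of the classes have `size`, and programmers choose it half of the time when it exists. Until some class appears twice, the two corpora have the same distribution. The decoder cannot resolve the ambiguity, because it removes nothing at a class with both methods. CA training resolves it quickly. Forced choices have zero CA loss, and the remaining examples show a frequency of $1/4$ or $1/2$.

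The difficulty arises because $\{\texttt{toString}\}$ and $\{\texttt{toString},\texttt{size}\}$ are different sets that overlap. We show that this is the *only* way in which an analysis costs data. Counting independent overlaps gives the overlap dimension $k$ (Definition 2), and we prove three kinds of results.

(*i*) The overlap dimension determines the sample complexity of CE training followed by constrained decoding, up to logarithms. When $k\ge d$, externalization saves a factor of $\widetilde\Theta(k/d)$ (Theorem 3).

(*ii*) It also determines, within a square, the cost of *every* method that trains without the analysis (Theorem 5). Both ends of this range occur, as does an exponent of $2/3$ (Theorems 6 and 7).

(*iii*) Efficient learners can fail even when $k$ is small (Theorem 8).

The upper bound for CE does not require the analysis to be learnable. The lower bounds use no assumption about architecture or optimization.

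## 2 Measuring Analyses Using the Overlap Dimension

### 2.1 Training With and Without the Analysis

Fix a finite vocabulary $V$. As in [13], an analysis $A$ assigns a nonempty allowed set $S_A(c)\subseteq V$ to each prefix $c$. We also fix a class $\mathcal A$ of analyses. The class records what a learner must infer when it is not shown the analysis, such as which library is installed.

A *model* $f$ assigns weights $f(c,v)\ge0$, which are its exponentiated logits. We write $f_S(\cdot\mid c)$ for these weights restricted to $S$ and normalized.

**Definition 1 (Task and Risk).** A *task* consists of a prefix distribution $\rho$, a family $\mathcal F$ of at most $2^d$ models, and a finitely supported prior on $\mathcal F\times\mathcal A$. Here $d\ge1$ is an integer, and every model gives positive total weight to each allowed set that can occur.

A pair $(f,A)$ is drawn from the prior and defines the target law $\pi_c=f_{S_A(c)}(\cdot\mid c)$. The corpus consists of independent pairs $(c,y)$ with $c\sim\rho$ and $y\sim\pi_c$. Its size is uniform on $\{n,\dots,2n-1\}$. A learner that outputs a predictor $p$ has *risk*
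$$
\mathbb E\;\mathbb E_{c\sim\rho}\,\mathrm{KL}\big(\pi_c\,\big\|\,p_{S_A(c)}(\cdot\mid c)\big).
$$

Every learner is thus evaluated under constrained decoding with the true analysis. The random corpus size smooths the learning curve. Our lower bounds also hold at each fixed size below $2n$. Learners know the task but not the draw, and we compare three kinds.

- **The CA learner** is given $A$. It weights each model in $\mathcal F$ by $\exp(-\text{total CA loss on the corpus})$ and averages their masked predictions.
- **A blind learner** is any procedure, possibly randomized, that sees the corpus but not $A$.
- **The CE learner** is the blind learner with the least expected held-out cross-entropy. Its prediction is $p^{\mathrm{CE}}(\cdot\mid c)=\mathbb E[\pi_c\mid\text{corpus}]$.

The CE learner describes ordinary training at its best, with no capacity limit, optimization error or overfitting.

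A task has *spread* $B$ if $f\le e^Bg$ pointwise for all $f,g\in\mathcal F$. Fix $B\in[1,\infty]$, where $B=\infty$ imposes no restriction. Let $R_{\mathrm{CA}}(n)$, $R_{\mathrm{CE}}(n)$ and $R_{\mathrm{blind}}(n)$ be the suprema, over tasks of spread $B$, of the risks of the CA learner, the CE learner, and the best blind learner for the task. Among our theorems, only Theorems 6 and 7 need $B<\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 2.2 The Overlap Dimension

An observed token is known to be allowed. We measure how much freedom the analysis has left once this is known.

**Definition 2 (Overlap Dimension).** Triples $(c_i,u_i,v_i)$, $1\le i\le k$, are *shattered* by $\mathcal A$ if, for every $I\subseteq\{1,\dots,k\}$, some $A\in\mathcal A$ satisfies
$$
u_i\in S_A(c_i)\ \text{ for all } i,\qquad v_i\in S_A(c_i)\iff i\in I .
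$$
The *overlap dimension* of $\mathcal A$ is the supremum of the sizes of shattered sets.

We call $u_i$ an *anchor*. Prefixes and anchors may repeat. The dimension is zero exactly when any two possible allowed sets at the same prefix are equal or disjoint. It is always at most $\log_2|\mathcal A|$. Here are three examples.

- **Disjoint groups.** The depth experiment of [13] uses a formula to select one of five disjoint groups of names. Here $k=0$, even if $\mathcal A$ contains every function from prefixes to groups.
- **Member tables.** Each of $N$ prefixes allows an arbitrary nonempty set of at most $m\le|V|$ tokens. Each prefix accommodates one anchor and $m-1$ other tokens, so $k=N(m-1)$.
- **Scope.** A prefix lists $m$ of $N$ names, where $2\le m\le N/2$. The matching of input names to output tokens is unknown, as it is for a freshly initialized untied readout. Then $N/4\le k\le N\log_2N$. For the lower bound, fix $m-1$ names and independently swap pairs of the others.

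## 3 The Value of Externalization: Cross-Entropy Training

Consider first the disjoint groups. A CE model that cannot identify the right group spreads its mass over all five, with the correct ratios inside each. Masking removes its entire error.

Now consider the second library of the introduction, and suppose the preferences are known. At an unseen class, the best CE prediction gives `size` probability $1/4$. If `size` is allowed, this error survives masking. CE has mixed the chance that a token is allowed into the preference for that token. Our main theorem extends this contrast to every class.

**Theorem 3 (Data Saved by Externalization).** *Let $\mathcal A$ have overlap dimension $k$, and put $\kappa=\min\{k,n\}$. Then*
$$
\frac{\min\{d,\kappa\}}{n}\;\lesssim\;R_{\mathrm{CA}}(n)\;\le\;\frac dn,
\qquad
\frac{\kappa}{n}\;\lesssim\;R_{\mathrm{CE}}(n)\;\le\;\frac{d+k\log_2^2(2n|V|^2+1)}{n}.
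$$
*Also, $R_{\mathrm{CE}}(n)\le(d+\log_2|\mathcal A|)/n$.*

*Moreover, there is a task with $|\mathcal F|=1$ on which every blind learner satisfies*
$$
\text{risk}+\Gamma\;\gtrsim\;\kappa/n,\tag{1}
$$
*where $\Gamma$ is the amount by which its expected unmasked held-out cross-entropy exceeds that of the CE learner.*

For $d\le k<\infty$ and small $\epsilon$, the two sample complexities are therefore $\Theta(d/\epsilon)$ and $\widetilde\Theta(k/\epsilon)$. The CA upper bound does not depend on the analysis at all. For finite spread, plain minimization of the CA loss attains the same rate, with a constant depending on $B$ (Lemma 12).

Inequality (1) shows that the CE lower bound is robust. A learner can escape it only by doing worse on held-out cross-entropy. The logarithms cannot be removed entirely, since some classes have $R_{\mathrm{CE}}(n)\gtrsim k\log|V|/n$ (Appendix A.4).

The two experiments of [13] show the same contrast. With disjoint groups, masking removes over 99.6% of the CE model's excess loss. In the data study on scope, it removes only 38–68%.

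Some analyses have a token, such as whitespace, that is always allowed. Then all allowed sets overlap.

**Corollary 4.** *Suppose some token is allowed at every prefix by every $A\in\mathcal A$. Then $k$ is the VC dimension of $\mathcal A$, viewed as a family of sets of prefix–token pairs. If $d\le k\le n$, constrained decoding improves the worst-case excess loss of the CE learner by a factor of at most $O(\log(2n|V|))$.*

For these analyses, applying the mask only during decoding is worth a logarithmic factor. Applying it during training as well is worth a further factor of order at least $k/d$.

## 4 The Value of Externalization: Every Other Objective

In the task behind (1), a learner could simply output the one known model. This suggests that a different loss, or a correction after training, might recover the benefit of CA without running the analysis. The two libraries of the introduction show the obstacle: the corpus may not reveal which correction is needed. The same obstacle is present in every class.

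**Theorem 5 (Training Without the Analysis).** *In the notation of Theorem 3,*
$$
\frac{\sqrt{\kappa\,\min\{d,\kappa\}}}{n}\;\lesssim\;R_{\mathrm{blind}}(n)\;\le\;R_{\mathrm{CE}}(n).
$$
*Consequently, for every $d\ge1$, the following are equivalent: (i) $k<\infty$; (ii) $R_{\mathrm{CE}}(n)\to0$; (iii) $R_{\mathrm{blind}}(n)\to0$.*

The range between $\sqrt{dk}$ and $k$ is real. If `size` and `toString` have both been seen on a class, both must be allowed there. Later choices between them reveal the programmer's preference without bias. A learner can exploit this long before it has seen most of the library.

Call $\mathcal A$ *$(D,r)$-rule-based* if it has the following form, with $D,r\ge1$. Each pair $(c,v)$ has a known set $\mathrm{Prem}(c,v)$ of required facts, and $|\mathrm{Prem}(c,u)\cup\mathrm{Prem}(c,v)|\le r$ for all $c,u,v$. Each analysis is given by a set $K$ of at most $D$ facts, and it allows $v$ at $c$ exactly when $\mathrm{Prem}(c,v)\subseteq K$.

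Define *attested training* as follows, with $h=\lfloor n/2\rfloor$.

1. Let $\widehat K$ be the union of the premises of the first $h$ training pairs.
2. Put $T(c)=\{v:\mathrm{Prem}(c,v)\subseteq\widehat K\}$.
3. Among the next $h$ pairs, discard those with $y\notin T(c)$. On the rest, minimize over $\mathcal F$ the CA loss with mask $T$.

This learner is blind, and it uses neither $\rho$ nor the prior.

**Theorem 6 (Attested Training).** *Let $\mathcal A$ be $(D,r)$-rule-based, $B<\infty$ and $n\ge2$. Attested training has risk*
$$
O_{B,r}\!\left(\frac{d+D^{r/(r+1)}d^{1/(r+1)}}{n}\right).
$$

We compare the three learners on three classes over the vocabulary $\{u,v\}$.

- **Optional member.** Each of $N$ prefixes allows $\{u\}$ or $\{u,v\}$.
- **Member table.** Each of $N$ prefixes allows $\{u\}$, $\{v\}$ or $\{u,v\}$.
- **Type equality.** Each of $N$ identifiers has one of three types, and a prefix names two identifiers. The token $u$ is always allowed, and $v$ is allowed when the two types agree.

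**Theorem 7 (Three Exponents).** *Let $B<\infty$, $2\le N\le n$ and $d\le N$. All three classes have $k\asymp N$. Up to constants depending only on $B$, their risks are:*

| Class | $nR_{\mathrm{CA}}$ | $nR_{\mathrm{blind}}$ | $nR_{\mathrm{CE}}$ |
|---|---|---|---|
| Optional member | $d$ | $d^{1/2}N^{1/2}$ | $N$ |
| Member table | $d$ | $d^{1/3}N^{2/3}$ | $N$ |
| Type equality | $d$ | $N$ | $N$ |

For the first two classes, CE is polynomially worse than the best blind learner, which is polynomially worse than CA. For type equality, CE is already optimal among blind learners. There, the entire factor $N/d$ comes from access to the analysis during training.

## 5 The Value of Externalization: Training Time

The CE upper bound allows unlimited computation. Suppose that, in our second library, the presence of `size` is decided by a pseudorandom function of the class name. The analysis then has a short description and is fast to run. An efficient learner nevertheless sees an exponentially large random table.

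**Theorem 8 (Efficient Learners).** *Assume one-way functions exist. There are tasks with $\ell$-bit prefixes, two tokens, $d=1$, and polynomial-time analyses of overlap dimension at most $\ell$, with the following properties. The CA learner is efficient and has risk at most $1/n$. Every blind learner whose training and prediction take time polynomial in $\ell$ has risk at least $1/3456-o(1)$.*

This covers every transformer trained for polynomial time without the analysis, under any loss, and then decoded with it.

## 6 Discussion and Related Work

**Constraints During Training.** The comparison of constrained training with constrained inference goes back at least to Punyakanok et al. [17]. Papay et al. [16] show that constrained training is no worse in likelihood for conditional random fields with regular constraints. Wang et al. [18] compare the risks of regularization and constrained inference. Our question and the formulation of the CA loss come from Kim [13]. To our knowledge, no earlier result characterizes the data saved for an arbitrary class of constraints, or compares CA with all blind learners.

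**Truncated Statistics and Unobserved Choice Sets.** Daskalakis et al. [5] estimate a truncated Gaussian given a membership oracle, and show that this is impossible for an arbitrary unknown set. Kontonis et al. [14] give an upper bound linear in the VC dimension of the unknown set, and one family that needs the square root of that many samples. In our problem the set is revealed at prediction time. VC dimension then fails to characterize the cost, as the disjoint groups show. Our lower bounds also hold for every class.

Fitting a logit model on subsets of the alternatives is due to McFadden [15]. Crawford et al. [4] build such subsets from past choices, which is the idea behind attested training. Chen et al. [3] train language models with masks built from the corpus. Our contribution here is the finite-sample rate and its optimality.

**Techniques.** The overlap dimension is the VC dimension of a partial concept class in the sense of Alon et al. [1], and Lemma 9 is their disambiguation argument. The fact that conditioning is safe on a partition but can fail on overlapping sets is familiar from coarsening at random [8]. We combine these with the chain-rule analysis of Bayesian prediction [9, 19]. Theorem 6 uses the differentiation argument behind Janson's inequality [10]. Triple collisions also produce the exponent $2/3$ in generalized uniformity testing [2, 6]. Theorem 8 is a standard use of pseudorandom functions [7, 11] in the manner of [12].

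**Limitations.** The rates are worst-case over tasks. They assume independent training pairs and a finite family containing the true preferences, and we report no experiments. They do not account for optimization error. In particular, they do not explain the small masked loss by which CE still trails CA on the disjoint groups in [13].

## A Proofs for Section 3: Cross-Entropy Training

We first prove the upper bounds. We then give two lemmas and a construction for the lower bounds.

### A.1 Upper bounds in Theorem 3

Fix $(f,A)$. The CA learner is the Bayesian predictor for the uniform prior on $\mathcal F$. By the chain rule, its risks at corpus sizes $0,\dots,2n-1$ sum to the KL divergence from the true law of $2n$ pairs to the uniform mixture of such laws. This is at most $\log|\mathcal F|\le d$, so $R_{\mathrm{CA}}(n)\le d/n$.

For CE, we divide the analyses into a small number of colors, with no overlaps inside a color.

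**Lemma 9.** *Let $k<\infty$. For any prefixes $c_1,\dots,c_{2n}$, there is a coloring of $\mathcal A$ with at most $2^{k\log_2^2(2n|V|^2+1)}$ colors such that analyses of the same color have equal or disjoint allowed sets at every $c_t$.*

*Proof* (following [1]). Let $X=\{c_1,\dots,c_{2n}\}\times V\times V$. An analysis labels $(c,u,v)$ with $\mathbf 1\{v\in S_A(c)\}$ if $u\in S_A(c)$, and leaves it unlabeled otherwise. For $\mathcal H\subseteq\mathcal A$, let $s(\mathcal H)$ count the subsets of $X$ that $\mathcal H$ shatters. Then $s(\emptyset)=0$, and $1\le s(\mathcal H)\le(|X|+1)^k$ for nonempty $\mathcal H$.

For $x\in X$, let $\mathcal H_b$ contain the members of $\mathcal H$ that give $x$ the label $b$. A set shattered by $\mathcal H_b$ omits $x$. If both $\mathcal H_0$ and $\mathcal H_1$ shatter it, then $\mathcal H$ also shatters its union with $\{x\}$. Hence $s(\mathcal H)\ge s(\mathcal H_0)+s(\mathcal H_1)$.

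To color $A$, start with $\mathcal H=\mathcal A$ and scan $X$ in a fixed order. At $x$, guess the label $b$ that maximizes $s(\mathcal H_b)$, breaking ties toward $0$. If $A$ has label $1-b$, record $x$ and replace $\mathcal H$ by $\mathcal H_{1-b}$. The color of $A$ is its set of recorded points.

Each record at least halves $s(\mathcal H)$, and $A$ remains in $\mathcal H$. There are therefore at most $k\log_2(|X|+1)$ records, which gives the stated number of colors.

The recorded set determines the whole scan, and hence a labeling of all of $X$ that extends the labels of $A$. So analyses of the same color never have opposite labels. Distinct overlapping sets would give opposite labels, by taking $u$ in their intersection and $v$ in their symmetric difference. ∎

Draw $2n$ pairs and write $\mathbf c=(c_1,\dots,c_{2n})$. Let $W$ consist of $f$ and the color of $A$ for these prefixes. Fix $t<2n$, and let $P$ be the law of $y_{t+1}$ given $(\mathbf c,y_{\le t})$. The prefixes are independent of $(f,A)$, so $P$ is the CE prediction at $c_{t+1}$ after $t$ examples.

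Let $P^W$ be the same law conditioned also on $W$. Under this conditioning $f$ is known, and the possible values $S$ of $S_A(c_{t+1})$ are pairwise disjoint. Writing $a_S$ for their probabilities, we have $P^W=\sum_Sa_Sf_S$. Disjointness gives
$$
\mathrm{KL}(P^W\|P)=\sum_Sa_S\log\frac{a_S}{P(S)}+\sum_Sa_S\,\mathrm{KL}(f_S\|P_S).
$$
The first sum is nonnegative because $\sum_SP(S)\le1$. The expectation of the second sum is the CE risk at corpus size $t$. That risk is therefore at most $I(W;y_{t+1}\mid\mathbf c,y_{\le t})$.

By the chain rule, these mutual informations sum over $t<2n$ to at most
$$
H(W\mid\mathbf c)\le d+k\log_2^2(2n|V|^2+1).
$$
Averaging over $n\le t<2n$ proves the CE upper bound. Giving each analysis its own color proves the bound with $\log_2|\mathcal A|$. ∎

### A.2 From wrong odds to loss

Fix an anchor $u$. Call a token $v$ *off* for $q$ relative to $\pi$ if the odds $q(v)/q(u)$ and $\pi(v)/\pi(u)$ differ by a factor of at least $\sqrt2$. Masking preserves the odds between allowed tokens.

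**Lemma 10.** *If $\pi(u)\ge1/3$, then $\mathrm{KL}(\pi\|q)\ge\pi(\{v:v\text{ is off}\})/432$.*

*Proof.* We may assume $q(u)>0$. On the support of $\pi$, put $z_v=\sqrt{q(v)/\pi(v)}$. The Hellinger bound gives $\mathrm{KL}(\pi\|q)\ge\sum_v\pi(v)(1-z_v)^2$. If $|1-z_u|\ge1/12$, the anchor alone contributes at least $1/432$. Otherwise every off token has $|1-z_v|\ge1/12$, since $(13/11)^2<\sqrt2$. ∎

**Lemma 11.** *Fix a task, an anchor $u(c)$ at each prefix, and a set $J$ of prefix–token pairs. Suppose that for each $(c,v)\in J$ there are disjoint events $E_+,E_-$ concerning $(f,A)$, each of probability at least $1/6$, such that:*

1. *on both events, $\pi_c(u(c))\ge1/3$ and $\rho(c)\pi_c(v)\ge\beta>0$;*
2. *the odds $\pi_c(v)/\pi_c(u(c))$ are constant on each event, and the two constants differ by a factor of at least $2$;*
3. *the laws of the corpus given $E_+$ and given $E_-$ are within total variation distance $1/2$.*

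*Then every blind learner has risk $\gtrsim\beta|J|$.*

*Proof.* Any predicted odds are off relative to at least one of the two constants. By condition 3, the conditional probabilities that $v$ is off, given $E_+$ and given $E_-$, sum to at least $1/2$. So with probability at least $1/12$, one of the two events holds and $v$ is off. Apply Lemma 10 at each prefix and sum. ∎

### A.3 Tasks built from a shattered set

The lower bounds are trivial when $k=0$. Otherwise, take a shattered set of size $s$, where $1\le s\le n$. At each of its prefixes, choose one anchor $u(c)$. The pairs $(c_i,v_i)$ are distinct, and $v_i\ne u(c_i)$. We form $M$ *cells* $(c_j,v_j,v'_j)$, with $s/6\le M\le s$, in one of two ways.

- **Single cells.** Suppose at least half of the pairs are alone at their prefix. Each such pair becomes a cell, with $v'_j=u(c_j)$.
- **Double cells.** Otherwise, match the shattered tokens two by two within each prefix. A prefix with $i\ge2$ tokens yields $\lfloor i/2\rfloor\ge i/3$ cells.

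Let $M_c$ count the cells at $c$, and put $\rho(c)=M_c/M$. Fix $0<\alpha\le1/4$. Each cell has a sign, which sets the weights and the allowed tokens as follows.

| | Sign $+$ | Sign $-$ |
|---|---|---|
| Single | $u(c),v_j$ have weights $1-\frac\alpha2,\frac\alpha2$, and $v_j$ is allowed. | They have weights $1-\alpha,\alpha$. A fair coin decides whether $v_j$ is allowed. |
| Double | $v_j,v'_j$ each have weight $\frac{\alpha}{2M_c}$, and both are allowed. | They each have weight $\frac{\alpha}{M_c}$. A fair coin selects exactly one to be allowed. |

For double cells the anchor has weight $1-\alpha$. Anchors are always allowed, all other tokens have weight zero, and the coins are independent. Shattering supplies an analysis in $\mathcal A$ for every outcome. The weights depend only on the signs and vary by at most a factor of $2$, so the spread is at most $1$.

In both cases, a training pair can be generated as follows. Choose a cell $j$ uniformly and output its prefix. With probability $1-\alpha$, output the anchor. Otherwise the cell is *active*, and it outputs $v_j$ or $v'_j$. Under sign $+$ it decides by a fresh fair coin. Under sign $-$ it always follows its own coin.

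### A.4 Lower bounds in Theorem 3, and Corollary 4

**Proof of (1).** Take $s=\kappa$, set every sign to $-$, and put $\alpha=M/(4n)$. There is then only one model. Let $U_j$ be the event that no non-anchor token of cell $j$ appears at $c_j$ in the corpus. With probability at least $1/2$ the cell is never active. Independently, $v_j$ is allowed with probability $1/2$. Hence
$$
\mathbb E\sum_j\rho(c_j)\,\pi_{c_j}(v_j)\,\mathbf 1_{U_j}\;\ge\;\alpha/4.\tag{2}
$$

The likelihood of the corpus factors over the coins. On $U_j$, it does not depend on the coin of a double cell, and it weakly favors disallowing $v_j$ in a single cell. The posterior probability that $v_j$ is allowed is therefore at most $1/2$. Also, $p^{\mathrm{CE}}$ gives the anchor probability at least $1-\alpha$. So when $U_j$ holds and $v_j$ is allowed, its CE odds are at most half its true odds.

In that case, for any prediction $p$, the token $v_j$ is off relative to $\pi_{c_j}$ or off relative to $p^{\mathrm{CE}}$. By Lemma 10, terms of the first kind contribute at most $432$ times the risk to (2).

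Being off relative to $p^{\mathrm{CE}}$ depends only on the corpus and the learner's randomness. In terms of the second kind we may thus replace $\pi_{c_j}(v_j)$ by its conditional mean $p^{\mathrm{CE}}(v_j\mid c_j)$. By Lemma 10 again, these terms contribute at most $432\,\mathbb E\,\mathbb E_c\mathrm{KL}(p^{\mathrm{CE}}\|p)=432\,\Gamma$.

It follows that $\text{risk}+\Gamma\ge\alpha/1728\gtrsim\kappa/n$. The CE learner has $\Gamma=0$, which gives its lower bound. ∎

**The CA lower bound.** Take $s=\min\{d,\kappa\}$ and $\alpha=M/(4n)$. Fix one analysis that allows every cell token, so that knowing the analysis gives no advantage.

Independently for each cell, choose $\theta_j$ uniformly from $\{1/3,2/3\}$. Give $v_j$ weight $\theta_j\alpha/M_{c_j}$. In a double cell, give $v'_j$ weight $(1-\theta_j)\alpha/M_{c_j}$. The anchor takes the remaining weight, out of a total of $1$. This uses $2^M\le2^d$ models, of spread at most $1$.

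An active cell now outputs $v_j$ with probability $\theta_j$. The corpus depends on $\theta_j$ only if cell $j$ is active, which has probability at most $1/2$. Lemma 11 with $\beta=\alpha/(3M)$ gives risk $\gtrsim s/n$. This completes the proof of Theorem 3. ∎

**Proof of Corollary 4.** The common token can serve as every anchor, so the two dimensions agree. Repeat the argument of A.1, with $W$ consisting of $f$ and the restriction of $A$ to the sampled prefixes. Then $P^W=\pi_{c_{t+1}}$, so each mutual information equals the expected *unmasked* excess loss. By the Sauer–Shelah lemma, their average is at most $(d+k\log_2(2n|V|+1))/n$. Compare this with $R_{\mathrm{CE}}(n)\gtrsim k/n$. ∎

**A logarithm is necessary.** Let $|V|\ge3$ and $2\le N\le n$. Let each of $N$ prefixes allow a fixed token and exactly one other token, so that $k=N$. Use equal weights and the uniform prior. Give $N-1$ prefixes probability $1/(4n)$ each, and give the last the remainder. Each of the former is unseen with probability at least $1/2$. Its CE odds are then $1/(|V|-1)$, while its true odds are $1$. The risk is therefore $\gtrsim k\log|V|/n$.

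## B Proofs for Section 4: Every Other Objective

### B.1 Proof of Theorem 5

The upper bound holds because the CE learner is blind. For the lower bound, use A.3 with $s=\kappa$. Put $d'=\min\{d,M\}$, and divide the cells into $d'$ groups of size at most $2M/d'$. Each group receives an independent fair sign, shared by its cells. There are $2^{d'}$ models. Set
$$
\lambda=\tfrac14\sqrt{d'/M},\qquad\alpha=\lambda M/(2n).
$$

Fix a cell $j$. Let $E_+$ be the event that its sign is $+$. Let $E_-$ be the event that its sign is $-$ and $v_j$ is allowed. Conditions 1 and 2 of Lemma 11 hold with $\beta=\alpha/(2M)$.

Couple the two conditional corpora to have the same size, cell choices, activations and outputs from the other groups. Suppose that cell $j$ is never active and that no cell of its group is active twice. Then the active outputs of this group are independent fair coins under both events, and they can also be made equal. The supposition fails with probability at most
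$$
\lambda+\frac{2M}{d'}\cdot\frac{\lambda^2}{2}\le\frac14+\frac1{16}.
$$
Lemma 11 gives risk $\gtrsim\alpha=\sqrt{d'M}/(8n)$, as required.

If $k=\infty$, then $\kappa=n$, and this bound alone does not stay away from zero. In that case take a shattered set large enough to give $M\ge64n^2$ cells, and use one group and $\alpha=1/4$. The construction of A.3 is valid for any size $s$, since $s\le n$ served only to ensure $\alpha\le1/4$. Now $\lambda=2n\alpha/M\le\frac14M^{-1/2}$, so the same coupling gives $R_{\mathrm{blind}}(n)\gtrsim1$ for every $n$. Thus (iii) implies (i). Theorem 3 shows that (i) implies (ii), and (ii) implies (iii). ∎

### B.2 Proof of Theorem 6

Constants in this subsection may depend on $B$ and $r$. Fix the true pair $(f,A)$ and write $S=S_A$. For $g\in\mathcal F$, let $L(g)=\mathbb E_c\mathrm{KL}(\pi_c\|g_{S(c)})$, which is at most $2B$. Put $\delta=\log(g/f)$ on the common support of the two models. For any mask with $T(c)\subseteq S(c)$, define
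$$
Q_T(g)=\mathbb E_c\sum_{u,v\in T(c)}\pi_c(u)\pi_c(v)\big(\delta(c,u)-\delta(c,v)\big)^2 .
$$

We will use the following fact twice. Suppose $a\ge0$ and $\Pr[\widehat g=g,\ G]\le e^{-a(g)}$ for all $g\in\mathcal F$ and some event $G$. Then Jensen's inequality gives
$$
\mathbb E[a(\widehat g)\mathbf 1_G]\le\log\mathbb E\,e^{a(\widehat g)\mathbf 1_G}\le\log(1+2^d)\le2d.\tag{3}
$$

**Lemma 12.** *We have $L(g)\lesssim Q_S(g)$. Let $T$ be fixed, and let $\widehat g$ minimize the CA loss with mask $T$ on $h$ independent pairs, discarding those with $y\notin T(c)$. For a constant $\gamma\in(0,1]$ depending only on $B$,*
$$
\Pr[\widehat g=g]\le e^{-\gamma hQ_T(g)}.
$$
*In particular, with $T=S$, the minimizer of the CA loss has risk $\lesssim d/h$.*

*Proof.* Let $\sigma$ be a distribution on tokens, let $\sigma'\propto\sigma e^\delta$, and put $\Lambda(t)=\log\mathbb E_\sigma e^{t\delta}$. Since $|\delta|\le B$, tilting by $e^{t\delta}$ changes probabilities by a factor of at most $e^{2B}$ for $t\in[0,1]$. So $\Lambda''(t)$ is within that factor of $\operatorname{Var}_\sigma\delta$, which is at most $B^2$. Consequently,
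$$
\mathrm{KL}(\sigma\|\sigma')=\Lambda(1)-\Lambda'(0)\lesssim\operatorname{Var}_\sigma\delta,
\qquad
1-\sum_v\sqrt{\sigma(v)\sigma'(v)}=1-e^{\Lambda(1/2)-\Lambda(1)/2}\gtrsim\operatorname{Var}_\sigma\delta .
$$
The first inequality gives $L(g)\lesssim Q_S(g)$.

To each training pair attach the factor $\sqrt{g_{T(c)}(y\mid c)/f_{T(c)}(y\mid c)}$ if $y\in T(c)$, and the factor $1$ otherwise. Given $c$ and $y\in T(c)$, the token has law $f_{T(c)}$. Moreover,
$$
\mathbb E_c\big[\pi_c(T(c))\operatorname{Var}_{f_{T(c)}}\delta\big]\ge Q_T(g)/2 .
$$
By the second inequality, each factor has mean at most $1-\gamma Q_T(g)$. If $\widehat g=g$, the product of the factors is at least $1$. Markov's inequality gives the probability bound, and (3) gives the last claim. ∎

In attested training, $\widehat K\subseteq K$, so $T(c)\subseteq S(c)$. It remains to show that this random mask keeps enough of $Q_S(g)$, with probability high enough to cover all $g$ at once.

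**Removing rare facts.** For $e\subseteq K$, let $\omega_e$ be the part of $Q_S(g)$ contributed by triples with $\mathrm{Prem}(c,u)\cup\mathrm{Prem}(c,v)=e$. Then $Q_T(g)=\sum_{e\subseteq\widehat K}\omega_e$. For a fact $x$, put $\nu_x=\Pr[x\in\mathrm{Prem}(c,y)]$. Since $|\delta|\le B$,
$$
\sum_{e\ni x}\omega_e\le8B^2\nu_x.\tag{4}
$$
Fix $\tau\in(0,1]$, and call $x$ *frequent* if $h\nu_x\ge\tau$. Let $F$ be the set of frequent facts, and put $Z(g)=h\sum_{e\subseteq F}\omega_e$. By (4) and Lemma 12,
$$
hL(g)\lesssim Z(g)+\tau D.\tag{5}
$$

**Making the attestations independent.** This step is used only in the analysis. Give each frequent fact $m_x=\lfloor h\nu_x/\tau\rfloor$ bins. Draw an independent $h'\sim\mathrm{Poisson}(h/2)$, and let $G$ be the event $h'\le h$. Chebyshev's inequality gives $\Pr[G^c]\le2/h$.

Take the first $h'$ pairs of the first half, extending it by fresh independent pairs if necessary. Each pair selects one of its premises uniformly, if it has any. If that premise is frequent, the pair places a ball in a uniformly chosen bin of that fact.

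The bin counts are independent Poisson variables with means at least $\tau/(2r)$. The indicators $\xi_i$ that the bins are occupied are therefore independent, with means at least $\tau/(4r)$. Let $\phi_x$ be the fraction of the bins of $x$ that are occupied, and put
$$
X=h\sum_{e\subseteq F}\omega_e\prod_{x\in e}\phi_x .
$$
On $G$, we have $\phi_x\le\mathbf 1\{x\in\widehat K\}$, and hence $X\le hQ_T(g)$.

**Bounding the lower tail.** Expand $X=\sum_Ia_I\xi_I$, where $\xi_I=\prod_{i\in I}\xi_i$. The coefficients are nonnegative and sum to $Z(g)$, and each $I$ has size at most $r$. By (4), changing one indicator changes $X$ by at most $8B^2h\nu_x/m_x\le16B^2$.

Forcing $\xi_I=1$ thus increases $X$ by at most $16rB^2$. By independence, for $t\in[0,1]$,
$$
\mathbb E[\xi_Ie^{-tX}]\ge\Big(\frac{\tau}{4r}\Big)^re^{-16rB^2}\,\mathbb E\,e^{-tX}.
$$
Multiplying by $a_I$ and summing gives $-\frac{d}{dt}\log\mathbb E\,e^{-tX}\gtrsim\tau^rZ(g)$. Integrate from $0$ to $\gamma$, and apply Lemma 12 conditionally on the first half. For a constant $\gamma'>0$,
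$$
\Pr[\widehat g=g,\ G]\le\mathbb E\,e^{-\gamma X}\le e^{-\gamma'\tau^rZ(g)} .
$$
Together with (3), (5) and $L\le2B$, this yields
$$
h\,\mathbb EL(\widehat g)\lesssim d\tau^{-r}+\tau D+1 .
$$
Choosing $\tau=\min\{1,(d/D)^{1/(r+1)}\}$ proves the theorem. ∎

### B.3 Proof of Theorem 7

The first two classes have $k=N$. For type equality, the prefixes $(1,j)$ with $j>1$ give $k\ge N-1$. Each class has at most $3^N$ members. Thus $k\asymp N$, and Theorem 3 gives the CA and CE columns.

The optional-member class is $(N,1)$-rule-based, so Theorems 5 and 6 give its blind rate. The member-table class is $(2N,2)$-rule-based, which gives its upper bound. For type equality, use $R_{\mathrm{blind}}\le R_{\mathrm{CE}}$. Two lower bounds remain.

**Member tables.** Reserve one prefix of probability $1-\alpha$, at which all models agree and only $u$ is allowed. The other $M=N-1$ prefixes have probability $\alpha/M$ each. Divide them into $d'=\min\{d,M\}$ groups of size at most $2M/d'$, with independent fair signs.

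Under sign $+$, the weights of $(u,v)$ are $(2,1)$. Each prefix independently allows $\{u,v\}$ with probability $3/4$, and $\{v\}$ otherwise. Under sign $-$, exchange the roles of $u$ and $v$. Under sign $+$, two answers at the same prefix satisfy
$$
\Pr[uu]=\tfrac34\cdot\tfrac49=\tfrac13,\qquad
\Pr[vv]=\tfrac34\cdot\tfrac19+\tfrac14=\tfrac13,\qquad
\Pr[uv]=\Pr[vu]=\tfrac16 .
$$
This law is symmetric in $u$ and $v$. One or two answers at a prefix therefore reveal nothing about its sign.

Put $\lambda=\frac14(d'/M)^{1/3}$ and $\alpha=\lambda M/(2n)$. For a fixed prefix, let $E_\pm$ be the event that it has sign $\pm$ and allows both tokens. Each event has probability $3/8$. The conditional corpora can be made equal unless this prefix is sampled or some prefix of its group is sampled three times. That has probability at most
$$
\lambda+\frac{2M}{d'}\cdot\frac{\lambda^3}{6}<\frac12 .
$$
Lemma 11 with $\beta=\alpha/(3M)$ gives risk $\gtrsim\alpha\gtrsim d^{1/3}N^{2/3}/n$.

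**Type equality.** Give each prefix $(i,j)$ with $i<j$ probability $1/(8nN)$. Put the remaining probability on $(1,1)$, where the models agree. Draw one fair sign.

- Under sign $+$, the types are independent and uniform on two values, and $(u,v)$ have weights $(2/3,1/3)$.
- Under sign $-$, the types are independent and uniform on three values, and the weights are $(1/2,1/2)$.

Under either sign, a single answer at a prefix with $i<j$ is $v$ with probability $1/6$.

Fix such a prefix $e$. Let $E_\pm$ be the event that the sign is $\pm$ and the types at $e$ agree. These events have probabilities $1/4$ and $1/6$.

View the sampled prefixes with $i<j$, together with $e$, as the edges of a multigraph. If it is a forest, the type differences along its edges, modulo the number of types in use, are independent and uniform. Given either event, the sampled answers on these edges are then independent, and each is $v$ with probability $1/6$. The conditional corpora can thus be made equal whenever the multigraph is a forest.

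Any $j$ specified edges, counted with multiplicity, are all sampled with probability at most $(4N)^{-j}$. There are at most $N^j$ cycles of length $j\ge2$, and at most $N^j$ paths of length $j\ge1$ between the endpoints of $e$. The multigraph therefore has a cycle with probability at most
$$
\sum_{j\ge2}4^{-j}+\sum_{j\ge1}4^{-j}=\frac5{12}.
$$
Lemma 11 with $\beta=1/(24nN)$ and $|J|=\binom N2$ gives risk $\gtrsim N/n$. ∎

## C Proofs for Section 5: Training Time

One-way functions yield a pseudorandom family $F_s:\{0,1\}^\ell\to\{0,1\}$ with $\ell$-bit keys [7, 11]. These functions are computable in polynomial time. No polynomial-time oracle algorithm distinguishes $F_s$, for a uniform key, from a random function with non-negligible advantage.

Let prefixes be uniform, let $u$ always be allowed, and draw a fair sign. Under sign $+$, the token $v$ is always allowed and the weights of $(u,v)$ are $(3/4,1/4)$. Under sign $-$, draw a uniform key $s$, allow $v$ exactly when $F_s(c)=1$, and use weights $(1/2,1/2)$. There are at most $2^\ell+1$ analyses, so $k\le\ell$. The CA learner maintains two weights and has risk at most $1/n$ by Theorem 3.

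Run a polynomial-time blind learner and draw a fresh prefix $c$. Let $E$ be the event that its predicted odds of $v$ to $u$ at $c$ are at least $1/2$. Let $a$ be the probability of $E$ under sign $+$.

Under sign $-$, first replace $F_s$ by a random function $F$. Except with negligible probability, all sampled prefixes and $c$ are distinct. In that case the corpus and $c$ have the same law as under sign $+$, and $F(c)$ is an independent fair bit. Hence
$$
\Pr[F(c)=1\text{ and }E\text{ fails}]=\frac{1-a}{2}+o(1).
$$
This experiment runs in polynomial time with oracle access to $F$, so the same estimate holds for $F_s$.

Under sign $+$ the true odds are $1/3$, so $E$ makes $v$ off. Under sign $-$ with $F_s(c)=1$ the true odds are $1$, so the failure of $E$ makes $v$ off. By Lemma 10, the risk is at least
$$
\frac1{432}\left(\frac12\cdot a\cdot\frac14+\frac12\cdot\frac{1-a}{2}\cdot\frac12\right)-o(1)=\frac1{3456}-o(1).
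$$
This proves Theorem 8. ∎
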